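\documentclass[11pt,a4paper]{article}
\usepackage[]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Complete Dependence That Recurrence Rates Cannot Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independence test of Kalemkerian and Fern\'andez compares the joint recurrence rate of a sample with the product of the marginal rates, at all thresholds. We ask whether it always detects the strongest alternative, in which $Y$ is a one-to-one function of $X$. It does not. We construct real random variables $X$ and $Y=\psi(X)$, with $\psi$ a Borel bijection, for which the differences $X_1-X_2$ and $Y_1-Y_2$ between two independent observations are exactly independent. The marginals can be arbitrarily close to normal in total variation, and the asymptotic power of the test arbitrarily close to its level. The construction works for any finite number of variables. Square integrability is the exact threshold: every nonconstant functional dependence is detected if the density of $X$ is in $L^2$, whereas our densities belong to $L^\gamma$ for all $1\le\gamma<2$.
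\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations of a pair $(X,Y)$ with values in a product $S_X\times S_Y$ of metric spaces, and let $H_0$ be the hypothesis that $X$ and $Y$ are independent. The opposite extreme is complete dependence, where each of $X$ and $Y$ is a function of the other. R\'enyi \cite{Renyi} required that a measure of dependence be maximal in this case, and one expects at least that a test of $H_0$ will detect it. For the distance covariance of Sz\'ekely et al.\ \cite{Szekely}, extended to metric spaces of strong negative type by Lyons \cite{Lyons}, this follows from consistency against all alternatives with finite first moments.

Another approach comes from the recurrence plots of Eckmann et al.\ \cite{Eckmann}. Romano et al.\ \cite{Romano1,Romano2} used joint recurrences to detect synchronization between two systems. Kalemkerian and Fern\'andez \cite{KF,KF2} built a test of $H_0$ from the recurrence rates at all thresholds. They proved that it is consistent when the distances $d(X_1,X_2)$ and $d(Y_1,Y_2)$ are continuous and dependent. In \cite[Remark 3]{KF} they note, without an example, that a restricted class of dependent pairs might have independent distances.

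Little seems to be known about this class. The closest work is that of Raymaekers and Rousseeuw \cite{RR}. They give a dependent $2\times2$ table whose binary distances are uncorrelated, and therefore independent. They also study the stronger condition that $X_1-X_2$ and $Y_1-Y_2$ be independent. They prove that it implies $H_0$ for symmetric laws whose characteristic function is analytic or has no zeros, and they report, without details, a counterexample of Sz\'ekely in the general case. These results do not say how strong the hidden dependence can be.

The purpose of this article is to show that it can be complete. We construct an absolutely continuous $X$ and a Borel bijection $\psi:\R\to\R$ such that
\[
X_1-X_2\quad\text{and}\quad\psi(X_1)-\psi(X_2)\quad\text{are independent}
\]
(Theorem \ref{main}). For a suitable pair of this kind, the permutation test of level $\alpha$ has power at most $\alpha+\varepsilon$ for all large $n$ (Theorem \ref{power}). No such pair exists if $X$ has a square integrable density (Theorem \ref{consistent}), and no weaker integrability condition suffices. It has long been known that completely dependent pairs can converge in law to an independent pair (Kimeldorf and Sampson \cite{KS}). That fact limits the power of a test at a fixed sample size, but it has no bearing on consistency. Here a single law satisfies the factorization of the recurrence rates exactly, at every pair of thresholds.

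We add faster and faster oscillations to a density, as in the convex integration method of Nash \cite{Nash} and De Lellis and Sz\'ekelyhidi \cite{DS}. Our oscillations are Rudin--Shapiro polynomials \cite{Rudin}, a familiar source of different structures with the same autocorrelation \cite{BG}. See also Bourgain and Kozma \cite{BK} for very different functions with equal Fourier moduli. The difficulty in our problem is to preserve positivity together with an exact identity between the Fourier moduli of a law and of its own marginals. We do this by pairing each oscillation with a train of spikes of negligible mass.

Section 2 recalls the test and states the results. Section 3 gives their consequences for random variables, random vectors and time series. Section 4 contains the conclusions, and Section 5 the proofs.

\section{The test and theoretical results}

For $r,s>0$, let $RR_n^X(r)$, $RR_n^Y(s)$ and $RR_n^{X,Y}(r,s)$ be the proportions of pairs $i\ne j$ for which $d(X_i,X_j)<r$, for which $d(Y_i,Y_j)<s$, and for which both inequalities hold. Their expectations are $p_X(r)$, $p_Y(s)$ and $p_{X,Y}(r,s)$. The statistic of \cite{KF} is
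\[
T_n=\iint E_n^2\,dG,\qquad E_n(r,s)=\sqrt n\left(RR_n^{X,Y}(r,s)-RR_n^X(r)RR_n^Y(s)\right),
\]
where the weight $G$ is a nonzero finite measure on $(0,\infty)^2$. It measures departures from
\begin{equation}\label{factor}
p_{X,Y}(r,s)=p_X(r)\,p_Y(s)\qquad\text{for all } r,s>0.
\end{equation}
Given a permutation $\sigma$, we write $E_n^\sigma$ and $T_n^\sigma$ for the same quantities computed from the pairs $(X_{\sigma(i)},Y_i)$. Take independent uniform permutations $\sigma_1,\dots,\sigma_m$, independent of the data. The test rejects when $\widehat p\le\alpha$, where
\[
\widehat p=\frac{1+\#\{j:\ T_n^{\sigma_j}\ge T_n\}}{m+1}.
\]
This p-value differs from that of \cite[Subsection 3.2]{KF} by at most $1/(m+1)$. Under $H_0$ it satisfies $P(\widehat p\le\alpha)\le\alpha$.

\subsection{Complete dependence with independent differences}

Fix integers $\ell\ge2$ and $k\ge1$, and a continuous function $\Phi$ on $[0,\infty)$ such that
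\begin{equation}\label{Phi}
0\le\Phi(u)\le u^2,\qquad \Phi(u)/u^2\to0\quad\text{as } u\to\infty.
\end{equation}
We will construct $\ell$ variables with finite moments of order $2k-2$. The case $\ell=2$, $k=1$ contains all the ideas. Put
\[
\omega(x)=(1+x^2)^{-k},\qquad \|u\|_*=\int_\R(1+x^2)^{k-1}|u(x)|\,dx,
\]
and $\Omega(z)=\prod_i\omega(z_i)$ for a vector $z$ of any dimension. Points of $\R^\ell$ are written $(x,y)\in\R\times\R^{\ell-1}$, and $\widehat u(\xi,t)=\int e^{-i(\xi x+t\cdot y)}u(x,y)\,dx\,dy$. The Schwartz class is denoted by $\mathcal S$, and the mean of a periodic function $F$ by $\langle F\rangle$.

Let $\mathcal P$ be the set of laws $P$ on $\R^\ell$ whose one-dimensional marginals have densities $f_i$ with $\|f_i\|_*<\infty$. We identify a law with its density when it has one. Define
\[
\Delta(P,P')=d_{BL}(P,P')+\sum_i\|f_i-f_i'\|_*,\qquad \mathcal E(P)=\sum_i\int\Phi(f_i),
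\]
where $d_{BL}$ is the bounded Lipschitz metric for weak convergence. The space $(\mathcal P,\Delta)$ is complete.

We call a probability density $w$ on $\R^\ell$, with marginals $f_1,\dots,f_\ell$, \emph{admissible} if
\begin{itemize}
\item[(A1)] each $f_i$ is a positive multiple of $\omega$ plus a function in $\mathcal S$;
\item[(A2)] $w\ge\kappa\Omega$ for some $\kappa>0$;
\item[(A3)] $|\widehat w|=|\widehat f_1\otimes\dots\otimes\widehat f_\ell|$;
\item[(A4)] $\widehat w-\widehat f_1\otimes\dots\otimes\widehat f_\ell$ has compact support, on which $\widehat f_1\otimes\dots\otimes\widehat f_\ell$ has no zeros.
\end{itemize}
Condition (A3) says that the difference of two independent vectors with density $w$ has independent coordinates; for $\ell=2$ this is \cite[Lemma 2]{RR}. By (A1) and (A4), $w$ can be taken continuous. An \emph{$\eta$-modification} of $w$ is an admissible density $w'$ with
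\[
\Delta(w,w')\le\eta,\qquad\mathcal E(w')\le\mathcal E(w)+\eta.
\]
When modifications are composed, their parameters add.

The first lemma frees the high frequencies of one coordinate and removes the zeros at the low frequencies of the others.

\begin{lem}\label{prepare}
Let $w$ be admissible and $R,\eta>0$. There is an $\eta$-modification $\widetilde w$ of $w$ with $|\widetilde w-w|\le\eta\Omega$ whose marginals have the following properties: the Fourier transform of the first has compact support, and those of the others have no zeros in $[-2R,2R]$.
\end{lem}

The second lemma finds a correction $\rho$ that allows us to add either $v$ or $-v$ to a product without changing its Fourier modulus. It is essential that the same $\rho$ serves for both signs.

\begin{lem}\label{block}
Let $g=f_2\otimes\dots\otimes f_\ell$, where the densities $f_i$ satisfy (A1) and $\widehat f_i\ne0$ on $[-2R,2R]$. Let $\widehat v=\beta e^{i\vartheta}$, where $\beta$ and $\vartheta$ are real and smooth on $\R^\ell$, $\beta$ is supported in $[-R,R]^\ell$, and $\beta(\xi,0)=0$. Then there are complex functions $A\in\mathcal S(\R)$ and $\rho\in L^1(\R^\ell)$ such that
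\begin{itemize}
\item[(a)] $\widehat A$ is supported in $[-4R,4R]$ and has no zeros in $[-2R,2R]$;
\item[(b)] $\widehat\rho$ is supported in $[-2R,2R]^\ell$, and $\widehat\rho(\xi,0)=0$;
\item[(c)] $|\widehat A\otimes\widehat g+\widehat\rho\pm\widehat v|=|\widehat A\otimes\widehat g|$ for both signs;
\item[(d)] $|\rho(x,y)|\le C_\nu(1+x^2)^{-\nu}\,\Omega(y)$ for every $\nu\ge1$.
\end{itemize}
\end{lem}

With this correction we can move mass back and forth between two locations of $y$, in a way that oscillates rapidly with $x$.

\begin{lem}\label{oscillate}
Let $v_0(x,y)=a(x)\left(b(y-y')-b(y-y'')\right)$, where $a\in C_c(\R)$ is real and $b\in C_c^\infty(\R^{\ell-1})$ is real and even. Let $w$ be admissible, with $w-3|v_0|\ge\kappa\Omega$, and let $0<\eta<\kappa$. There is a real trigonometric polynomial $u$, with $|u|\le3$, $\langle u\rangle=0$ and $\langle u^2\rangle=2$, such that for every sufficiently large $L$ some $\eta$-modification $w_L$ of $w$ satisfies
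\[
w_L(x,y)\ge w(x,y)+u(Lx)v_0(x,y)-\eta\,\Omega(x,y).
\]
\end{lem}

Repeating this operation makes one coordinate almost determine the others. If $Z=(Z^{(1)},\dots,Z^{(\ell)})$ has law $P$, put
\[
\Gamma_i(P)=\inf_\varphi\E\min\left(1,|Z-\varphi(Z^{(i)})|\right),
\]
where $\varphi:\R\to\R^\ell$ is Borel. By Lusin's theorem we may restrict the infimum to continuous $\varphi$. Hence $\Gamma_i$ is upper semicontinuous on $\mathcal P$.

\begin{lem}\label{predict}
For each $i$ and each $\eta\in(0,1)$, every admissible density has an $\eta$-modification $w'$ with $\Gamma_i(w')\le4\eta$.
\end{lem}

Passing to the limit gives the main result.

\begin{thm}\label{main}
Let $P_0\in\mathcal P$ be a product law and $\varepsilon>0$. There is a random vector $Z$ in $\R^\ell$, with law $P\in\mathcal P$ and marginal densities $f_i$, such that
\begin{itemize}
\item[(i)] for all $i,j$ there is a Borel bijection $\psi_{ij}:\R\to\R$ with $Z^{(j)}=\psi_{ij}(Z^{(i)})$ a.s.;
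\item[(ii)] if $Z'$ is an independent copy of $Z$, the coordinates of $Z-Z'$ are mutually independent;
\item[(iii)] $\int\Phi(f_i)<\infty$ for every $i$;
\item[(iv)] $\Delta(P,P_0)\le\varepsilon$.
\end{itemize}
\end{thm}

In particular, $(X,Y)=(Z^{(1)},Z^{(2)})$ is completely dependent and satisfies (\ref{factor}). With $\Phi(u)=u^2/\log(e+u)$, its marginal densities belong to $L^\gamma$ for all $1\le\gamma<2$.

\subsection{Power and consistency}

To control the permuted statistics we need a bound that is uniform in $n$.

\begin{lem}\label{moment}
Let $V_1,\dots,V_n$ be i.i.d., $n\ge2$. Let $a,b$ be symmetric kernels such that $a_{ij}=a(V_i,V_j)$ and $b_{ij}=b(V_i,V_j)$ are centered for $i\ne j$. Suppose that one kernel is bounded by $1$ and the other has $L^2$ norm at most $\delta$. Let $\bar a,\bar b$ be their averages over $i\ne j$, and put
\[
B_n^\sigma(a,b)=\sqrt n\Big(\frac1{n(n-1)}\sum_{i\ne j}a_{\sigma(i)\sigma(j)}b_{ij}-\bar a\,\bar b\Big).
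\]
If $\sigma$ is an independent uniform permutation, then $\E B_n^\sigma(a,b)^2\le C\delta^2$, with $C$ absolute. The same bound holds for the identity permutation if $\E a_{12}b_{12}=0$.
\end{lem}

The next theorem shows that against complete dependence the test can do essentially no better than rejecting at random.

\begin{thm}\label{power}
Let the weight $G$ be fixed, or be the product of the normal densities fitted to the sample means and variances of the distances, as in \cite[Subsection 3.3]{KF}. Given $\varepsilon>0$, there are a real random variable $X$, a Borel bijection $\psi$ and an integer $n_0$ with the following properties. The laws of $X$ and $Y=\psi(X)$ are within $\varepsilon$ of $N(0,1)$ in total variation, and
\[
P(\widehat p\le\alpha)\le\alpha+\varepsilon\qquad\text{for all } n\ge n_0,\ m\ge1,\ \alpha\in(0,1).
\]
\end{thm}

A functional dependence can be hidden only if a fixed proportion of the close recurrences of $X$ is produced by sets of vanishing probability. To state this precisely, let $q_r(x)=P(d(x,X)<r)$, so that $\E q_r(X)=p_X(r)$.

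\begin{thm}\label{consistent}
Let $S_X,S_Y$ be complete and separable, and let $Y=\psi(X)$, with $\psi$ Borel and $Y$ not a.s.\ constant. Suppose that the variables $q_r(X)/p_X(r)$ are uniformly integrable along some sequence $r\to0$. Then (\ref{factor}) fails. If $G$ is fixed and has a positive density, and $m$ is fixed with $1/(m+1)\le\alpha$, then $P(\widehat p\le\alpha)\to1$.

The uniform integrability holds whenever $X$ has a density in $L^2(\R^p)$ and $d$ is given by a norm.
\end{thm}

\begin{remark}
Thus the condition $\int f^2<\infty$ on the density of $X$ guarantees that every nonconstant functional dependence is detected. By Theorem \ref{main}, no condition $\int\Phi(f)<\infty$ with $\Phi$ as in (\ref{Phi}) does so. The use of small distances and square integrable densities goes back to Maa et al.\ \cite{Maa} in the two-sample problem. The hypothesis of Theorem \ref{consistent} also holds if the law of $X$ has an atom or is Ahlfors regular, since $q_r/p_X(r)$ is then bounded for small $r$.
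\end{remark}

\section{Consequences for the use of the test}

\subsection{$X$ and $Y$ are random variables}

Theorem \ref{power} concerns the test applied to the observations themselves. For continuous real variables, \cite[Subsection 3.1]{KF} suggests first transforming the marginals to $N(0,1)$, which gives a common scale and known critical values. Our results give another reason for doing so. The transformed variables have bounded densities, so by Theorem \ref{consistent} the dependence in our examples becomes visible after this change of scale.

The pair of Theorem \ref{main} has no joint density. Requiring one does not bound the strength of the hidden dependence.

\begin{corollary}\label{smooth}
For every $\varepsilon>0$ there is a pair $(X,Y)$ with a bounded $C^\infty$ density on $\R^2$ such that (\ref{factor}) holds, both marginals are within $\varepsilon$ of $N(0,1)$ in total variation, and $P(|Y-\varphi(X)|>\varepsilon)<\varepsilon$ for some continuous function $\varphi$.
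\end{corollary}

\subsection{$X$ and $Y$ are random vectors or time series}

The $l^1$, $l^2$ and $l^\infty$ distances, and several functionals of $E_n$, are compared in \cite{KF2}. All these statistics measure departures from (\ref{factor}). Since Theorem \ref{main} concerns differences, a single example satisfies (\ref{factor}) for all of these distances.

\begin{corollary}\label{vectors}
For all $p,q\ge1$ there are a random vector $X$ in $\R^p$, with absolutely continuous coordinates, and a random vector $Y$ in $\R^q$, each a Borel function of the other, such that (\ref{factor}) holds for every pair of norms. If $p=q$, both vectors can have densities in $L^\gamma(\R^p)$ for all $1\le\gamma<2$.
\end{corollary}

The vector $Z$ of Theorem \ref{main} can also be read as a time series of length $\ell$. Any one of its values determines the whole trajectory. Nevertheless, the events that two independent trajectories are close at times $1,\dots,\ell$ are mutually independent, whatever the thresholds.

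\section{Conclusions}

We have shown that the alternatives with independent distances include completely dependent pairs, and that these occur arbitrarily near every independent pair of absolutely continuous real variables. Against some of them the power of the test stays close to its level for all large samples. Square integrability of the density of $X$ excludes them, and it is the weakest integrability condition that does.

Our variables are unbounded, although they can have any prescribed finite number of moments, and we only know that $\psi$ is Borel. We leave open whether (\ref{factor}) can hold for a nondegenerate completely dependent pair of bounded real variables, or with $\psi$ continuous. It would also be interesting to obtain an ergodic stationary time series with the property described in Subsection 3.2.

\section{Proofs}

Fix an even function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. In any dimension, put $\chi_R(z)=\prod_i\chi(z_i/R)$. We will use two elementary facts.

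First, a smooth curve in $\mathbb C$ has area zero. Hence a smooth complex function on an open subset of $\R$ can be made free of zeros by adding an arbitrarily small complex constant.

Second, if densities $f^{(n)}$ converge to $f$ in $L^1$ and are bounded in $L^2$, then
\begin{equation}\label{fatou}
\limsup_n\int\Phi(f^{(n)})\le\int\Phi(f).
\end{equation}
Indeed, $\Phi(u)\le C_\tau u+\tau u^2$ for each $\tau>0$. Apply Fatou's lemma to $C_\tau f^{(n)}+\tau(f^{(n)})^2-\Phi(f^{(n)})$ along a.e.\ convergent subsequences. This gives (\ref{fatou}) up to an error $\tau\sup_n\|f^{(n)}\|_2^2$, and we let $\tau\to0$.

\begin{proof}[Proof of Lemma \ref{prepare}]
Let $h=w-\bigotimes f_i$, let $K$ be the support of $\widehat h$, and let $K_i$ be its projection on the $i$th axis. The set $K_i\cup\{0\}$ is compact and symmetric, and $\widehat f_i$ has no zeros on it. Take real $u_i\in\mathcal S$ with $\widehat u_i=0$ on $K_i\cup\{0\}$, and put
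\[
\widetilde w=\bigotimes_i(f_i+u_i)+h.
\]
Its marginals are $f_i+u_i$. On $K$, neither the transform of the density nor the product of the marginal transforms has changed. Outside $K$, these two functions are equal. Thus (A1), (A3) and (A4) hold. If the $u_i$ tend to $0$ in $\mathcal S$, then $(\widetilde w-w)/\Omega\to0$ uniformly. For small $u_i$ we therefore have (A2) and, using (\ref{fatou}), all the required bounds.

For $i=1$ take $\widehat u_1=(\chi_S-1)\widehat f_1$ with $S$ large. Since $\widehat\omega(\xi)$ is $e^{-|\xi|}$ times a polynomial in $|\xi|$, (A1) shows that $u_1\to0$ in $\mathcal S$ as $S\to\infty$.

For $i\ge2$ choose a nonnegative $\zeta\in C_c^\infty((0,\infty)\setminus K_i)$ that is positive at all zeros of $\widehat f_i$ in $[0,2R]$. Put $\widehat u_i(t)=\lambda\zeta(t)+\bar\lambda\zeta(-t)$, where $\lambda$ is small and $\widehat f_i/\zeta+\lambda$ has no zeros on $\{\zeta>0\}$. Then $\widehat f_i+\widehat u_i$ has no zeros in $[0,2R]$, and by symmetry none in $[-2R,0]$.
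\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
Let $\Lambda_i$ be the continuous logarithm of $\widehat f_i$ on $[-2R,2R]$ with $\Lambda_i(0)=0$. Put $\Lambda(t)=\sum_{i\ge2}\Lambda_i(t_i)$, so that $\widehat g=e^\Lambda$. Choose $M>0$ with $M|\widehat g|\ge2\sup|\beta|$ on $[-2R,2R]^{\ell-1}$, and define
\[
\widehat A(\xi)=iMe^{i\vartheta(\xi,0)}\chi_{4R}(\xi).
\]
On $[-2R,2R]^\ell$ put
\[
\theta(\xi,t)=\chi_{2R}(\xi,t)\left(\vartheta(\xi,t)-\vartheta(\xi,0)-\im\Lambda(t)\right),
\]
\[
\widehat\rho(\xi,t)=\widehat A(\xi)\,\widehat g(t)\left(e^{i\theta(\xi,t)}\sqrt{1-\frac{\beta(\xi,t)^2}{M^2|\widehat g(t)|^2}}-1\right).
\]
This function vanishes outside the support of $\chi_{2R}$, and we extend it by zero. It also vanishes at $t=0$. This gives (a) and (b).

Outside $[-R,R]^\ell$ we have $\beta=0$, so adding $\widehat\rho$ changes only the phase of $\widehat A\otimes\widehat g$. On $[-R,R]^\ell$ both cutoffs equal $1$, and
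\[
\widehat A\otimes\widehat g+\widehat\rho\pm\widehat v=e^{i\vartheta}\left(i\sqrt{M^2|\widehat g|^2-\beta^2}\pm\beta\right).
\]
The modulus of this expression is $M|\widehat g|$, which proves (c).

By (A1) and the form of $\widehat\omega$, each $\Lambda_i$ is smooth on $[-2R,0]$ and on $[0,2R]$. It is of class $C^{2k-2}$ across $0$, because $f_i$ has a finite moment of order $2k-2$. So its derivatives of order less than $2k$ are bounded, and its derivative of order $2k$ is a finite measure. Now $\widehat\rho=H(\xi,t,\Lambda(t))$, where $H$ is smooth when its last argument is near the range of $\Lambda$, and vanishes when $(\xi,t)$ is outside the support of $\chi_{2R}$.

Replace the $\Lambda_i$ by mollifications, and differentiate at most $2\nu$ times in $\xi$ and at most $2k$ times in each $t_i$. Each term given by the chain rule is a product of uniformly bounded factors and, for each $i$, at most one derivative of order $2k$ of the mollified $\Lambda_i$. By Fubini's theorem these terms are uniformly bounded in $L^1$. In the limit,
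\[
(1-\partial_\xi^2)^\nu\prod_{i\ge2}(1-\partial_{t_i}^2)^k\,\widehat\rho
\]
is a finite measure. Its inverse Fourier transform is bounded, which is (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{oscillate}]
Fix $\tau>0$ with $(3+7\|\Omega\|_1)\tau\le\eta$.

\emph{Step 1: the amplitudes.} Approximate $a$ uniformly by a smooth function $a_1$, keeping the supports in a fixed compact set. Define
\[
\widehat v(\xi,t)=\chi_R(\xi,t)\left(\widehat a_1(\xi)+\lambda\right)\widehat b(t)\left(e^{-it\cdot y'}-e^{-it\cdot y''}\right).
\]
Choosing first $a_1$, then $R$ large, and then $\lambda\in\mathbb C$ small, we can arrange that $3|v-v_0|\le\tau\Omega$ and that $\widehat a_1+\lambda$ has no zeros. The latter function then has a smooth modulus and a smooth argument. Moreover, $\widehat b$ is real and
\[
e^{-it\cdot y'}-e^{-it\cdot y''}=2i\sin\left(t\cdot(y''-y')/2\right)e^{-it\cdot(y'+y'')/2}.
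\]
So $\widehat v$ has the form required in Lemma \ref{block}.

Apply Lemma \ref{prepare} with $R$ and $\tau$. Write the resulting density as $\widetilde w=f\otimes g+h$, where $f$ is its first marginal and $g$ is the product of the others. Let $\widehat f$ be supported in $[-S,S]$. By (A4), $\widehat h(\xi,t)=0$ for $|\xi|>S$. Take $A$ and $\rho$ from Lemma \ref{block}.

There is a nonnegative $W\in\mathcal S(\R)$, with $\widehat W$ supported in $[-1,1]$, such that
\begin{equation}\label{envelope}
2\,|A\otimes g+\rho|\le W\otimes g.
\end{equation}
To see this, note that $g(y)$ is comparable to $\Omega(y)$ by (A1) and (A2). By (d), the supremum $M_j$ of $2|A\otimes g+\rho|/g$ over $[j,j+1]\times\R^{\ell-1}$ decreases faster than any power of $|j|$. Let $W_0\ge0$ be a Schwartz function with spectrum in $[-1,1]$ and $W_0\ge1$ on $[0,1]$; a multiple of the square of the inverse transform of $\chi_{1/2}$ will do. Then take $W(x)=\sum_{j\in\mathbb Z}M_jW_0(x-j)$.

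All these functions are now fixed. They do not depend on the parameters $N$ and $L$ below.

\emph{Step 2: the new density.} Let $N$ be a power of $2$. By the Rudin--Shapiro construction \cite{Rudin}, there are signs $\epsilon_j=\pm1$ such that $|\sum_{j=1}^N\epsilon_jz^j|\le\sqrt{2N}$ for $|z|=1$. Put
\[
U(x)=\frac1{\sqrt N}\sum_{j=1}^N\epsilon_je^{i(2j-1)x},\qquad
D(x)=\frac1{\sqrt N}\sum_{j=1}^Ne^{i(2j-1)x},\qquad
F=\sqrt{|D|^2+\frac1N}.
\]
Then $|U|\le\sqrt2$, and $u=2\re U$ has the properties in the statement. Since $|D(x)|=N^{-1/2}|\sin Nx/\sin x|$, the function $F$ is smooth and $\pi$-periodic, and
\begin{equation}\label{F}
F\ge|D|,\qquad\langle F\rangle=O(N^{-1/2}\log N),\qquad\langle F^2\rangle\le2.
\end{equation}
For $L>S+4R+1$ define the real functions
\begin{align*}
f^L(x)&=f(x)+2\re\big(A(x)D(Lx)\big)+W(x)\big(F(Lx)-\langle F\rangle\big),\\
w_L(x,y)&=f^L(x)g(y)+h(x,y)+2\re\big(\rho(x,y)D(Lx)+v(x,y)U(Lx)\big).
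\end{align*}

\emph{Step 3: the Fourier modulus.} Let $\xi_j=(2j-1)L$. The intervals
\[
[-S,S],\qquad\pm\xi_j+[-4R,4R]\quad(1\le j\le N),\qquad 2jL+[-1,1]\quad(j\in\mathbb Z\setminus\{0\})
\]
are pairwise disjoint. The last family contains the spectrum of the last term of $f^L$.

For $|\xi|\le S$, the transforms of $f^L$ and $w_L$ equal those of $f$ and $\widetilde w$. For $|\xi|\le4R$,
\[
\widehat{f^L}(\xi_j+\xi)=\frac{\widehat A(\xi)}{\sqrt N},\qquad
\widehat{w_L}(\xi_j+\xi,t)=\frac{\widehat A(\xi)\widehat g(t)+\widehat\rho(\xi,t)+\epsilon_j\widehat v(\xi,t)}{\sqrt N}.
\]
The values at the opposite frequencies are the complex conjugates. At all remaining frequencies, $\widehat{w_L}=\widehat{f^L}\otimes\widehat g$. By (A3) for $\widetilde w$ and Lemma \ref{block}(c), it follows that $|\widehat{w_L}|=|\widehat{f^L}\otimes\widehat g|$ everywhere.

Setting $\xi=0$ shows that $w_L$ has integral $1$ and the same last $\ell-1$ marginals as $\widetilde w$. Since $\widehat h$, $\widehat\rho$ and $\widehat v$ vanish at $t=0$, its first marginal is $f^L$. This proves (A3), and (A1) holds because $f^L-f\in\mathcal S$. The support of $\widehat{w_L}-\widehat{f^L}\otimes\widehat g$ lies in the union of the support of $\widehat h$ and the cubes $(\pm\xi_j,0)+[-2R,2R]^\ell$. The product $\widehat{f^L}\otimes\widehat g$ has no zeros there, which gives (A4).

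\emph{Step 4: positivity.} We can write
\begin{align*}
w_L={}&\widetilde w+2\re\big(v\,U(Lx)\big)-\langle F\rangle\,W\otimes g\\
&+\Big[2\re\big((A\otimes g+\rho)D(Lx)\big)+F(Lx)\,W\otimes g\Big].
\end{align*}
The bracket is nonnegative by (\ref{envelope}) and (\ref{F}). For large $N$ we have $\langle F\rangle W\otimes g\le\tau\Omega$. Also $|\widetilde w-w|\le\tau\Omega$ and $2|v-v_0||U|\le\tau\Omega$. Therefore
\begin{equation}\label{error}
e_L:=w_L-w-u(Lx)v_0\ge-3\tau\Omega\ge-\eta\Omega.
\end{equation}
This is the inequality in the statement. It implies $w_L\ge(\kappa-\eta)\Omega$, so $w_L$ is an admissible density.

\emph{Step 5: the size of the modification.} We have
\[
|f^L-f|\le(2|A|+W)\big(F(Lx)+\langle F\rangle\big).
\]
If $H\ge0$ is $\pi$-periodic and $L\ge1$, the integral of $H(Lx)$ over any unit interval is at most $(1+\pi)\langle H\rangle$. Since $A$ and $W$ decrease rapidly, (\ref{F}) gives
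\[
\|f^L-f\|_*\le C\langle F\rangle,\qquad\|f^L-f\|_2\le C,
\]
with $C$ independent of $N$ and $L$. By (\ref{fatou}), we can fix $N$ so large that $\|f^L-f\|_*\le\tau$ and $\int\Phi(f^L)\le\int\Phi(f)+\tau$ for all $L>S+4R+1$.

Finally, $\int e_L=0$, so (\ref{error}) gives $\|e_L\|_1\le6\tau\|\Omega\|_1$. The probability densities $w+u(Lx)v_0$ converge weakly to $w$ as $L\to\infty$, by the Riemann--Lebesgue lemma. Hence $d_{BL}(w,w_L)\le7\tau\|\Omega\|_1$ for large $L$. Including the change from $w$ to $\widetilde w$, we obtain $\Delta(w,w_L)\le(2+7\|\Omega\|_1)\tau\le\eta$ and $\mathcal E(w_L)\le\mathcal E(w)+2\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{predict}]
The definitions are symmetric in the coordinates, so let $i=1$. The given density $w$ is continuous. Take a lower Riemann sum for $(1-\eta/4)w$ on a fine grid in a large cube, and replace the indicators of the cells by slightly smaller smooth product functions. This gives an even density $b\in C_c^\infty(\R^{\ell-1})$ supported in $\{|y|\le\eta\}$, translates $b_j=b(\cdot-y_j)$, and nonnegative functions $c_j\in C_c(\R)$, $1\le j\le J$, such that
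\[
\sum_jc_j\otimes b_j\le(1-\eta/4)\,w,\qquad 1-\eta\le\int c\le1,\quad\text{where } c=\sum_jc_j.
\]
By (A2),
\begin{equation}\label{margin}
w-\sum_jc_j\otimes b_j\ge\kappa\Omega\qquad\text{for some }\kappa>0.
\end{equation}
We will change $w$ and the $c_j$ repeatedly. We keep $J$, $b_j$ and $c$ fixed and preserve (\ref{margin}), with a smaller $\kappa$ each time. With the convention $0/0=0$, put
\[
\Psi=\sum_{j<j'}\int\frac{c_jc_{j'}}c=\frac12\int\Big(c-\sum_j\frac{c_j^2}c\Big).
\]

Suppose that $\Psi>\eta$. Choose $j<j'$ with $\int c_jc_{j'}/c\ge\eta/J^2$, and set
\[
a=\frac{c_jc_{j'}}{3c},\qquad v_0=a\otimes(b_j-b_{j'}).
\]
Then $a\in C_c(\R)$ and $0\le3a\le\min(c_j,c_{j'})$. Thus $w-3|v_0|\ge\kappa\Omega$, and Lemma \ref{oscillate} applies with any tolerance $\eta'<\kappa$. Replace $w$, $c_j$ and $c_{j'}$ by
\[
w_L,\qquad c_j+a\,u(Lx),\qquad c_{j'}-a\,u(Lx).
\]
The new coefficients are nonnegative, their sum is unchanged, and (\ref{margin}) holds with $\kappa-\eta'$. The quantity $\Psi$ decreases by
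\[
\int\frac{(c_j-c_{j'})\,a\,u(Lx)+a^2u(Lx)^2}{c}\,dx\ \longrightarrow\ 2\int\frac{a^2}c\qquad(L\to\infty).
\]
By the Cauchy--Schwarz inequality, $\int a^2/c\ge(\int a)^2\ge\eta^2/(9J^4)$. So for large $L$ the decrease is at least $\eta^2/(9J^4)$, a bound that depends on neither $\kappa$ nor $\eta'$. We use a tolerance at most $2^{-\nu}\eta$ at the $\nu$th step. After finitely many steps we reach an $\eta$-modification $w'$ of the original density with $\Psi\le\eta$.

Let $j(x)$ be the first index that maximizes $c_j(x)$, and let $\varphi(x)=(x,y_{j(x)})$. If $Z$ has density $w'$, then (\ref{margin}) gives
\[
P\left(|Z-\varphi(Z^{(1)})|\le\eta\right)\ge\int\max_jc_j\ge\int\sum_j\frac{c_j^2}c=\int c-2\Psi\ge1-3\eta.
\]
Hence $\Gamma_1(w')\le4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Approximate each marginal of $P_0$, in the norm $\|\cdot\|_*$, by a mixture of a $C_c^\infty$ density and a small positive proportion of $\omega/\|\omega\|_1$. The product $w_0$ of these mixtures is admissible, and we can arrange that $\Delta(w_0,P_0)\le\varepsilon/2$. Let $\mathcal B_0$ be the closed ball of $\mathcal P$ with center $w_0$ and radius $\varepsilon/2$.

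Let $i_1,i_2,\dots$ run cyclically through $1,\dots,\ell$. Suppose that we have an admissible $w_{n-1}$ and a closed ball $\mathcal B_{n-1}$ of positive radius centered at it. By Lemma \ref{predict} there is an admissible $w_n$ in the interior of $\mathcal B_{n-1}$ with
\[
\Gamma_{i_n}(w_n)<2^{-n},\qquad\mathcal E(w_n)\le\mathcal E(w_{n-1})+2^{-n}.
\]
By upper semicontinuity, there is a closed ball $\mathcal B_n\subset\mathcal B_{n-1}$, with center $w_n$ and radius in $(0,2^{-n}]$, on which $\Gamma_{i_n}<2^{-n}$.

By completeness, $w_n$ converges to a law $P$ that belongs to all these balls. This gives (iv). Fatou's lemma gives $\mathcal E(P)\le\mathcal E(w_0)+1<\infty$, which is (iii). Characteristic functions converge pointwise, so (A3) yields $|\widehat P|^2=\bigotimes_i|\widehat f_i|^2$. Since $|\widehat P|^2$ is the characteristic function of $Z-Z'$, this is (ii).

We also have $\Gamma_i(P)=0$ for every $i$. Thus $Z$ is a limit in probability of functions of $Z^{(i)}$, and so is a.s.\ a Borel function of $Z^{(i)}$. In particular, $Z^{(j)}=\psi(Z^{(i)})$ and $Z^{(i)}=\psi'(Z^{(j)})$ a.s.\ for some Borel maps $\psi,\psi'$. Let $\mathcal C$ be the ternary Cantor set and
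\[
B=\{x\notin\mathcal C:\ \psi(x)\notin\mathcal C,\ \psi'(\psi(x))=x\}.
\]
The marginals are absolutely continuous, so $Z^{(i)}\in B$ a.s. The map $\psi$ is injective on $B$, and the complements of $B$ and $\psi(B)$ are Borel sets that contain $\mathcal C$. By the Borel isomorphism theorem, $\psi|_B$ extends to a Borel bijection of $\R$. This proves (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
Condition on $\sigma$. Each term $a_{\sigma(i)\sigma(j)}b_{ij}$ has $L^2$ norm at most $\delta$ and involves at most four observations. Each observation enters at most $4(n-1)$ terms. So each term is correlated with at most $16(n-1)$ terms, and
\[
\Sigma=\frac{\sqrt n}{n(n-1)}\sum_{i\ne j}a_{\sigma(i)\sigma(j)}b_{ij}
\]
has conditional variance at most $16\delta^2$.

For the identity, $\E\Sigma=0$ by hypothesis. In general, a term is centered if $\{\sigma(i),\sigma(j)\}$ and $\{i,j\}$ are disjoint. If $\sigma$ has $\nu$ fixed points, there are at most $2(n-1)\nu+2n$ other terms. Thus $|\E(\Sigma\mid\sigma)|\le(2\nu+4)\delta$, and $\E\nu^2=2$ for a uniform permutation.

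Lastly, one of $\bar a,\bar b$ is bounded by $1$, and the other is a centered $U$-statistic with variance at most $2\delta^2/n$. So $\E(\sqrt n\,\bar a\,\bar b)^2\le2\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Assume first that $G$ is fixed. We compare the test with the same test applied to a pair $(\widetilde X,\widetilde Y)$ of independent $N(0,1)$ variables, using the same permutations. A tilde marks the quantities for this pair, and $\sigma$ is a uniform permutation.

\emph{Step 1: the limit under $H_0$.} Let $\phi_r(x)=P(|x-\widetilde X|<r)-p_{\widetilde X}(r)$. The permuted sample has the same law as the original one. Hoeffding's decomposition \cite{Hoeffding} gives
\[
\widetilde E_n^\sigma(r,s)=\frac2{\sqrt n}\sum_i\phi_r(\widetilde X_{\sigma(i)})\phi_s(\widetilde Y_i)+O_{L^2}(n^{-1/2}),
\]
uniformly in $r,s$, and likewise without $\sigma$. By the central limit theorem in $L^2(G)$, each of $\widetilde E_n$ and $\widetilde E_n^\sigma$ converges in law to the same centered Gaussian element. It is not zero, because no $\phi_r$ vanishes identically.

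We claim that the two limits are independent. Take two elements of $L^2(G)$, and let $K(x,y)$ and $K'(x,y)$ be their scalar products with $(r,s)\mapsto2\phi_r(x)\phi_s(y)$. These kernels are bounded and centered in each variable. Given $\sigma$ and all the $\widetilde X_i$, the summands of
\[
\frac1{\sqrt n}\sum_i\left(K(\widetilde X_i,\widetilde Y_i)+K'(\widetilde X_{\sigma(i)},\widetilde Y_i)\right)
\]
are independent, bounded and centered. The conditional variance is an average of a bounded function of the pairs $(\widetilde X_i,\widetilde X_{\sigma(i)})$. Each pair shares an index with at most two others, and $\sigma$ has $O_P(1)$ fixed points. By Chebyshev's inequality, this variance converges in probability to
\[
\E\left(K(\widetilde X_1,\widetilde Y_1)+K'(\widetilde X_2,\widetilde Y_1)\right)^2=\E K^2+\E K'^2.
\]
Lindeberg's theorem and tightness prove the claim.

Therefore $(\widetilde T_n,\widetilde T_n^\sigma)$ converges in law to an i.i.d.\ pair $(T,T')$. The law of $T$ is that of a nonzero weighted sum of independent $\chi^2_1$ variables, so it is continuous. Fix $\tau>0$ with $P(|T-T'|\le\tau)<\varepsilon^2/8$.

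\emph{Step 2: a coupling.} Apply Theorem \ref{main} with $\ell=k=2$, with $P_0$ the law of $(\widetilde X,\widetilde Y)$, and with tolerances tending to $0$. By Skorokhod's representation, the resulting pairs can be made to converge a.s.\ to $(\widetilde X,\widetilde Y)$. The variable $|\widetilde X_1-\widetilde X_2|$ has a bounded density. Hence, given $\delta>0$, every pair $(X,Y)$ far enough along the sequence satisfies
\[
\sup_{r>0}P\left(\one_{\{|X_1-X_2|<r\}}\ne\one_{\{|\widetilde X_1-\widetilde X_2|<r\}}\right)\le\delta^2,
\]
and the same holds for $Y$. Here $V_i=(X_i,Y_i,\widetilde X_i,\widetilde Y_i)$ are i.i.d.\ copies of the coupling. We may also assume the required bounds in total variation.

For fixed $r,s$, put $a_{ij}=\one_{\{|X_i-X_j|<r\}}-p_X(r)$, and define $b_{ij}$, $\widetilde a_{ij}$, $\widetilde b_{ij}$ in the same way. Then $E_n^\sigma(r,s)=B_n^\sigma(a,b)$, and
\[
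E_n^\sigma-\widetilde E_n^\sigma=B_n^\sigma(a-\widetilde a,b)+B_n^\sigma(\widetilde a,b-\widetilde b).
\]
By Lemma \ref{moment}, this has second moment at most $C\delta^2$. For the identity permutation, the kernel $ab-\widetilde a\widetilde b$ has $L^2$ norm at most $2\delta$, and it is centered because both pairs satisfy (\ref{factor}). So its $U$-statistic has second moment at most $8\delta^2/n$. The products of averages are bounded as at the end of the proof of Lemma \ref{moment}. Hence $\E(E_n-\widetilde E_n)^2\le C\delta^2$ as well.

By the same lemma, all four processes have uniformly bounded second moments. The Cauchy--Schwarz inequality now gives, for every $n$,
\begin{equation}\label{coupling}
\E\left(|T_n-\widetilde T_n|+|T_n^\sigma-\widetilde T_n^\sigma|\right)\le C\delta,
\end{equation}
where $C$ depends only on $G$.

\emph{Step 3: the p-values.} By Step 1 and (\ref{coupling}),
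\[
\limsup_nP\left(\one_{\{T_n^\sigma\ge T_n\}}\ne\one_{\{\widetilde T_n^\sigma\ge\widetilde T_n\}}\right)\le P(|T-T'|\le\tau)+\frac{C\delta}\tau<\frac{\varepsilon^2}4
\]
if $\delta$ is small. Let $\widetilde p$ be the p-value of the normal sample. Then $\E|\widehat p-\widetilde p|\le\varepsilon^2/4$ for all $m$ and all $n$ larger than some $n_0$. By Markov's inequality,
\[
P(\widehat p\le\alpha)\le P(\widetilde p\le\alpha+\varepsilon/2)+P(|\widehat p-\widetilde p|>\varepsilon/2)\le\alpha+\varepsilon.
\]

\emph{Step 4: the fitted weight.} The fitted weight $G_n$ is unchanged by permutations. Let $G$ be its limit for the normal pair, and let $G^*$ be obtained from $G$ by doubling the standard deviations. By the mean value theorem, $|G_n-G|\le\delta G^*$ whenever the four fitted parameters are close enough to those of $G$. Since $k=2$, the norm $\|\cdot\|_*$ controls the means and variances of the distances. So, for a pair far enough along the sequence of Step 2, this inequality holds for both samples on an event whose probability tends to $1$. On that event, replacing $G_n$ by $G$ changes each statistic by at most $\delta$ times the statistic with weight $G^*$, whose expectation is bounded by Lemma \ref{moment}. Step 3 then applies with a larger constant $C$.
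\end{proof}

\begin{proof}[Proof of Theorem \ref{consistent}]
Choose $s>0$ with $p_Y(s)<1$. By Lusin's theorem there are compact sets $K$, with $P(X\notin K)$ arbitrarily small, on which $\psi$ is uniformly continuous. For such a set and all small $r$, the inequalities $d(X_1,X_2)<r$ and $d(Y_1,Y_2)\ge s$ force $X_1\notin K$ or $X_2\notin K$. Thus
\[
0\le1-\frac{p_{X,Y}(r,s)}{p_X(r)}\le2\,\E\left(\frac{q_r(X)}{p_X(r)}\one_{\{X\notin K\}}\right).
\]
By uniform integrability, $p_{X,Y}(r,s)/p_X(r)\to1$ along the given sequence. So $p_{X,Y}-p_Xp_Y$ is positive at some point $(r,s)$. This function is continuous when both arguments increase to their limits, so it is positive on a rectangle.

The law of large numbers for $U$-statistics and dominated convergence give
\[
T_n/n\overset{P}{\longrightarrow}\iint(p_{X,Y}-p_Xp_Y)^2\,dG>0.
\]
By Lemma \ref{moment}, $\E T_n^\sigma$ is bounded. Hence $P(\widehat p=1/(m+1))\to1$.

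Finally, suppose that $X$ has a density $f\in L^2(\R^p)$, and let $v_r$ be the volume of a ball of radius $r$. The ball averages $q_r/v_r$ converge to $f$ in $L^2(\R^p)$. Therefore
\[
\E\,|q_r(X)/v_r-f(X)|\le\|f\|_2\,\|q_r/v_r-f\|_2\to0.
\]
It follows that $q_r(X)/p_X(r)$ converges in mean to $f(X)/\|f\|_2^2$, which gives uniform integrability along every sequence $r\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
Take $Z$ from Theorem \ref{main} with $\ell=2$, $P_0=N(0,I_2)$ and tolerance $\varepsilon/2$. By Lusin's theorem, there is a continuous $\varphi$ with $P(Z^{(2)}\ne\varphi(Z^{(1)}))<\varepsilon/2$. Let $(X,Y)$ be the sum of $Z$ and an independent $N(0,\tau^2I_2)$ vector. Its density is bounded and smooth, and $X_1-X_2$ is still independent of $Y_1-Y_2$. As $\tau\to0$, the pair converges to $Z$ in probability and its marginal densities converge in $L^1$. A small $\tau$ gives the result.
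\end{proof}

\begin{proof}[Proof of Corollary \ref{vectors}]
Apply Theorem \ref{main} with $\ell=p+q$, and split $Z$ into its first $p$ and last $q$ coordinates. For the last assertion, take instead $p$ independent copies of the pair given by $\ell=2$ and $\Phi(u)=u^2/\log(e+u)$. Let $X$ collect their first coordinates and $Y$ their second coordinates. In both cases $X_1-X_2$ and $Y_1-Y_2$ are independent vectors, so their norms are independent.
\end{proof}

\end{document}
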